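# Many Delay Constraints in Generic Interference Networks: Logarithmic Mean Delay at High SNR with Two-Sided Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-antenna Gaussian interference networks are studied in which neighbouring transmitters and neighbouring receivers confer. Messages have arbitrarily many different deadlines, counted in conferencing rounds. For every topology, almost all channel gains and unconstrained conferencing rates, a per-user multiplexing gain $1-\epsilon$ is achieved with mean delay $\log_2(1/\epsilon)+O(1)$. On large layered networks, which include Wyner's symmetric, square and hexagonal models, and on regular networks of large girth, the scheme exactly minimizes every convex nondecreasing delay cost. Conferencing on one side only needs mean delay $1/(2\epsilon)+O(1)$ on these networks. With a finite conferencing prelog $\mu\ge1$, the minimum mean delay on the symmetric, square and large-girth networks is $\Theta(\epsilon^{-1/\lfloor\mu\rfloor})$.

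## I. Introduction

Cooperation between terminals removes interference, but each exchange between neighbours takes time. How long must data wait if a network is to operate within $\epsilon$ of its interference-free multiplexing gain?

Wigger, Timo and Shamai [2] answered this question for a single deadline in Wyner's soft-handoff network. Order $1/\epsilon$ rounds are needed, and at large conferencing rates it is immaterial how they are divided between transmitters and receivers. Nikbakht, Wigger and Shamai [1] added "fast" messages, which cannot use conferencing. They found the multiplexing gain region with conferencing on one side, and raised the question of what conferencing on both sides can add. On linear networks, it can remove the sum-rate penalty of the fast messages [3], [4]. For the hexagonal network, [4] and [5] give inner bounds based on scheduling and clustering. All these works have at most two delay classes.

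With more classes, the advantage of two-sided conferencing becomes exponential. A few bits must still wait order $1/\epsilon$ rounds, but the average bit waits only $\log_2(1/\epsilon)+O(1)$ rounds. We achieve this on every topology, for almost all gains and unconstrained conferencing rates. On large layered networks and on regular networks of large girth we prove an exact converse. For the same networks we determine the complete one-sided region, and the complete two-sided region when the deadlines satisfy a divisibility condition. We also bound the delay under a finite conferencing rate. Finally, for fast and slow messages with unconstrained conferencing and almost all gains, we find the region of individual multiplexing gains of every connected topology.

Our scheme builds on real interference alignment [6]. Peeling off aligned signal levels through conferencing is the cooperation alignment of Ntranos, Maddah-Ali and Caire [7]. The new step is to share this work between the two sides along a binary tree, in the spirit of cyclic reduction [8]. The converses start from a genie argument of the type used in [9]. The way we combine the resulting inequalities is inspired by Hansel's covering bound [10] and by the chronogram method of Fredman and Saks [11].

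## II. Problem Setup

There are $K$ users, each consisting of a transmitter (Tx) and a receiver (Rx). Over $n$ channel uses, Rx $j$ observes
$$
Y_j^n=\sum_{k=1}^K h_{jk}X_k^n+Z_j^n. \tag{1}
$$
The noises are i.i.d. standard Gaussian, and each input has block power at most $P$. The real matrix $H=(h_{jk})$ is constant, is known everywhere, and has a nonzero diagonal. Users $j\ne k$ are *neighbours* if $h_{jk}\ne0$ or $h_{kj}\ne0$. Distances refer to the neighbour graph.

Fix the zero pattern of $H$. A statement holds for *generic gains* if it holds in both of the following cases:

- for Lebesgue-almost all values of the nonzero entries;
- for almost all $\alpha$, when the direct gains equal $1$ and the nonzero cross gains equal $\alpha$.

Communication consists of Tx-rounds $D,D-1,\dots,1$, in this order, then the channel transmission, and then Rx-rounds $1,\dots,D$. In each round, every terminal on the relevant side sends each neighbour a packet that depends on what it knows so far. For each ordered pair of neighbours, the entropies of all Tx- and Rx-packets sum to at most $\mu\cdot\frac n2\log P$. We call $\mu$ the *conferencing prelog*. Except in Theorem 5, we take $\mu=\infty$.

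Each user has one message of every *class* $(t,r)\in\{0,\dots,D\}^2$. This message is revealed to its transmitter when $t$ Tx-rounds remain, and it must be decoded after $r$ Rx-rounds. Its *delay* is $t+r$. All messages are independent and uniform. The fast messages of [1] have class $(0,0)$, and the slow ones have class $(0,D)$ or $(D,0)$.

Information travels one hop per round. A message of class $(t,r)$ therefore affects only inputs within distance $t$ of its user, and it is decoded from outputs within distance $r$.

Rates are achievable if the probability of any decoding error vanishes as $n\to\infty$. Multiplexing gains are limits of achievable rates divided by $\frac12\log P$ as $P\to\infty$, and we take the closure of the resulting set. The *profile* $\mathsf S(t,r)$ is the multiplexing gain of class $(t,r)$, averaged over the users. Its *loss* and *mean delay* are
$$
\epsilon:=1-\sum_{t,r}\mathsf S(t,r),\qquad 
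\bar d:=\frac1{1-\epsilon}\sum_{t,r}(t+r)\,\mathsf S(t,r). \tag{2}
$$
The finite number $D$ may be chosen freely. For a sequence of networks, a profile is achievable if, for some fixed $D$, it is a limit point of profiles achievable in the members of the sequence.

**Definition 1.** A sequence of networks is *layered* if the users split into $W\to\infty$ layers of equal size such that:

- neighbours lie in equal or consecutive layers;
- both blocks of $H$ between any two consecutive layers are invertible.

We write $\nu$ for a bound on the number of neighbours that a user has in the next layer.

A sequence is *tree-like* if all interference links are bidirectional, the neighbour graphs are regular of degree at least two, and their girth tends to infinity. In this case we set $\nu=1$.

Wyner's symmetric line and the square and cubic grids are layered with $\nu=1$. Rhombic patches of the hexagonal network are layered with $\nu=2$. This holds for all nonzero gains, because the blocks are triangular with nonzero diagonal.

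## III. Main Results

Our scheme divides the signal space into $L$ levels, such that interference from level $\ell$ falls on level $\ell+1$. The last level carries no data. The other levels are arranged in a *binary search tree*: one level is chosen as the root, and the levels to its left and right are arranged recursively into two subtrees.

The subtree rooted at $v$ is an interval $[a_v,b_v]$. Put
$$
t_v:=b_v-v,\qquad r_v:=v-a_v.
$$
The transmitters push the interference of level $v$ past its right subtree, which takes $t_v$ rounds. The receivers remove the interference coming from its left subtree, which takes $r_v$ rounds.

**Theorem 1 (Inner Bound).** Consider any network with generic gains and any binary search tree on $\{1,\dots,L-1\}$. All users can simultaneously send, for every node $v$, a message of class $(t_v,r_v)$ at multiplexing gain $1/L$.

*Proof:* See Section V.

For integers $s\ge0$, define
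$$
\omega_s(t,r):=\big|\{z\in\{0,\dots,s\}: z\le t,\ s-z\le r\}\big|.
$$

**Theorem 2 (Outer Bound).** In a layered or tree-like sequence of networks, every achievable profile satisfies
$$
\sum_{t,r}\omega_s(t,r)\,\mathsf S(t,r)\ \ge\ 1-(s+1)\epsilon,\qquad s=0,1,2,\dots \tag{3}
$$

*Proof:* See Section VI.

The two bounds meet for a large family of costs. Let
$$
c(t,r)=c_1(t)+c_2(r)+c_3(t+r),
$$
where each $c_i$ is convex, nondecreasing and zero at zero. Define $\phi(0)=\phi(1)=0$ and
$$
\phi(L):=\min_{i+j=L,\ i,j\ge1}\big\{\phi(i)+\phi(j)+c(i-1,j-1)\big\},\qquad L\ge2, \tag{4}
$$
and interpolate linearly between integers. Thus $\phi(L)$ is the least value of $\sum_v c(t_v,r_v)$ over trees with $L-1$ nodes.

**Theorem 3 (Minimum Delay).** Let $0<\epsilon<1$. Every network with generic gains achieves a profile of loss $\epsilon$ with
$$
\sum_{t,r}c(t,r)\,\mathsf S(t,r)=\epsilon\,\phi(1/\epsilon). \tag{5}
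$$
In a layered or tree-like sequence, no achievable profile of loss $\epsilon$ has smaller cost. For such a sequence with generic gains, one profile is optimal for all costs of the form $c_3(t+r)$, and the minimum mean delay is
$$
\bar d=\log_2(1/\epsilon)+O(1).
$$
At $\epsilon=2^{-m}$ it equals $m-2+m/(2^m-1)$.

*Proof:* See Section VII.

**Theorem 4 (Multiplexing Gain Regions).** Consider a layered or tree-like sequence with generic gains.

(a) Suppose that only receivers confer, or only transmitters, or that each message uses at most one side. Nonnegative gains $\mathsf S_0,\dots,\mathsf S_D$ at delays $0,\dots,D$ are achievable if and only if
$$
\mathsf S_0+\dots+\mathsf S_d\le(d+1)\Big(1-\sum_{i=0}^D\mathsf S_i\Big),\qquad d=0,\dots,D. \tag{6}
$$
The minimum mean delay at loss $\epsilon$ is $1/(2\epsilon)+O(1)$.

(b) Suppose that both sides confer. Let $0\le d_1<\dots<d_m$ be deadlines such that $d_i+2$ divides $d_{i+1}+2$. Traffic of type $i$ may use any classes with $t+r\le d_i$. Nonnegative gains $\mathsf S_1,\dots,\mathsf S_m$ for these types are achievable if and only if
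$$
\mathsf S_1+\dots+\mathsf S_i\le\frac{d_i+1}{d_i+2},\qquad i=1,\dots,m. \tag{7}
$$

*Proof:* See Section VII.

The case $d=0$ of (6) is the inequality $2\mathsf S^{(F)}+\mathsf S^{(S)}\le1$ of [1]. In part (b), deadlines such as $0,2,6,14,\dots$ do not compete: each can be served as well as if all slower traffic were absent.

Taking deadlines $0$ and any positive even $d$ shows that fast traffic up to its maximum $1/2$ costs no sum multiplexing gain in the hexagonal network. For single antennas and generic gains, the penalty seen in the alignment-free schemes of [4] can thus be avoided.

The table compares the minimum mean delays in Theorems 3 and 4(a).

| Loss $\epsilon$ | $1/4$ | $1/16$ | $1/128$ | $1/1024$ |
|---|---|---|---|---|
| One side confers | 1 | 7 | 63 | 511 |
| Both sides confer | 0.67 | 2.27 | 5.06 | 8.01 |

By (7), the largest delay is at least $1/\epsilon-2$ in both rows. The improvement therefore appears only when delays are mixed.

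**Remark 1.** The soft-handoff network of [1] is not layered, because its interference runs in one direction. The exponential separation holds there too. For almost all $\alpha$, Theorem 3 gives mean delay $\log_2(1/\epsilon)+O(1)$ with two-sided conferencing. Section VI-D shows that one-sided conferencing needs $\bar d\ge1/(4\epsilon)-1$ as $K\to\infty$.

The next result gives the price of short delays in conferencing rate.

**Theorem 5 (Rate-Limited Conferencing).** Let $1\le\mu<\infty$ and $m=\lfloor\mu\rfloor$. Every network with generic gains achieves each loss $\epsilon\in(0,1)$ with
$$
\bar d\le m\,\epsilon^{-1/m}.
$$
In a layered or tree-like sequence with finite $\nu$, every achievable profile satisfies
$$
\bar d=\Omega\big(\epsilon^{-1/\lfloor\nu\mu\rfloor}\big)\qquad(\epsilon\to0),
$$
with constants depending only on $\nu\mu$. Hence, for $\nu=1$ and generic gains, the minimum mean delay is $\Theta(\epsilon^{-1/\lfloor\mu\rfloor})$.

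*Proof:* See Section VIII.

## IV. Fast and Slow Messages on Arbitrary Topologies

We now return to two kinds of messages and consider individual gains in a fixed network. User $k$ sends a fast message of class $(0,0)$ at gain $\mathsf S_k^{(F)}$ and a slow message at gain $\mathsf S_k^{(S)}$. Slow messages may use any finite number of rounds, and we take the closure over this number. Write $\mathsf S_k=\mathsf S_k^{(F)}+\mathsf S_k^{(S)}$.

**Theorem 6 (Arbitrary Topologies).** Consider a connected network with $K\ge2$ users and generic gains. Its multiplexing gain region consists of the nonnegative tuples that satisfy the following constraints.

| Conferencing | For all $j\ne k$ with $h_{jk}\ne0$ | In addition |
|---|---|---|
| Receivers only | $\mathsf S_j^{(F)}+\mathsf S_k\le1$ | $\mathsf S_k\le1$ for all $k$ |
| Transmitters only | $\mathsf S_j+\mathsf S_k^{(F)}\le1$ | $\mathsf S_k\le1$ for all $k$ |
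| Both sides | $\mathsf S_j^{(F)}+\mathsf S_k^{(F)}\le1$ | $\sum_k\mathsf S_k\le K$ |

*Proof:* See Section IX.

**Remark 2.** Transposing $H$ exchanges the first two regions. In this setting, the duality found in [1] thus holds on every topology once the interference links are reversed.

## V. Proof of Theorem 1

### A. Reduction to a network of levels

Write
$$
H=\operatorname{diag}(h_{11},\dots,h_{KK})\,\big(I-\alpha A(\xi)\big),
$$
where $A$ has zero diagonal and entries in the polynomial ring $\mathbb Z[\xi_1,\dots,\xi_p]$. For free gains, each interference link has its own variable, evaluated at $-h_{jk}/(\alpha h_{jj})$, and $\alpha\ne0$ is an auxiliary number. For equal cross gains, $p=0$ and $A_{jk}=-1$ on each link.

The *level network* has inputs $x_1,\dots,x_{L-1}\in\mathbb Z[\xi]^K$ and outputs
$$
y_\ell=x_\ell-Ax_{\ell-1},\qquad \ell=1,\dots,L, \tag{8}
$$
where $x_0=x_L=0$. User $k$ holds coordinate $k$. Multiplying a vector by $A$ takes one conferencing round and at most one packet per directed link.

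**Lemma 1.** Consider a fixed $\mathbb Z[\xi]$-linear scheme for (8) that delivers one ring element per data stream. For generic gains, it can be implemented on (1) with the same timing. The multiplexing gain of each stream is arbitrarily close to $1/L$, and the prelog of each packet exceeds $1/L$ by an arbitrarily small amount at most.

*Proof:* We use the following consequence of the Kleinbock–Margulis theorem [12]. For almost every $(\alpha,\xi)$, any $B$ distinct monomials $f_1=1,f_2,\dots,f_B$ in these variables and any $\delta>0$, there is a $\kappa>0$ such that
$$
\Big|\sum_i q_if_i(\alpha,\xi)\Big|\ge\kappa\,\|q\|_\infty^{-(B-1)-\delta}
\qquad\text{for all }q\in\mathbb Z^B\setminus\{0\}. \tag{9}
$$
For free gains, Fubini's theorem lets us fix $\alpha$ so that (9) holds for almost every $H$.

*Modulation:* Data symbols are polynomials with degree less than $N$ in each variable and coefficients in $\{0,\dots,Q-1\}$. There are $Q^{N^p}$ of them. All inputs and outputs of (8) then have degrees less than $N+g$ and coefficients of size $O(Q)$, where $g$ depends only on the scheme. Tx $k$ sends
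$$
X_k=\lambda\sum_{\ell=1}^{L-1}\alpha^{\ell-1}x_{\ell,k}(\xi),
$$
with $\lambda=\Theta(\sqrt P/Q)$ chosen to meet the power constraint. Consequently,
$$
Y_j=h_{jj}\lambda\sum_{\ell=1}^{L}\alpha^{\ell-1}y_{\ell,j}(\xi)+Z_j.
$$

*Detection:* This sum involves at most $B=L(N+g)^p$ monomials. Take $Q=\lfloor P^{1/(2B+4\delta)}\rfloor$. By (9), distinct tuples $(y_{1,j},\dots,y_{L,j})$ give points at distance
$$
\Omega\big(\sqrt P\,Q^{-B-\delta}\big)=\Omega(Q^\delta).
$$
Each receiver picks the nearest point. All decisions in a channel use are correct unless some noise sample reaches half this distance. That event is independent of the inputs and i.i.d. over time. Its probability $\rho$ tends to zero as $P\to\infty$.

*Analysis:* Protect each stream by a code of relative Hamming distance $3\rho$. By the Gilbert–Varshamov bound, its rate can be at least $(1-3\rho)N^p\log_2Q-1$. Its error probability vanishes as $n\to\infty$. The multiplexing gain is therefore $N^p/(B+2\delta)$.

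Each packet is a fixed linear combination of data symbols or detected outputs. Its prelog is thus at most $(N+g')^p/(B+2\delta)$ for a constant $g'$, even after a wrong decision. Both ratios tend to $1/L$ as $N\to\infty$ and $\delta\to0$. ∎

### B. The tree scheme

Let $u_v\in\mathbb Z[\xi]^K$ collect the data symbols of all users for node $v$.

*Encoding:* The transmitters form
$$
x_\ell=\sum_{v:\ v\le\ell\le b_v}A^{\ell-v}u_v. \tag{10}
$$
To do so, they run one *Tx-chain* for each right endpoint $b$:
$$
e^{(b)}_\ell=Ae^{(b)}_{\ell-1}+\mathbf 1\{b_\ell=b\}\,u_\ell .
$$
The chain starts from zero at the smallest $\ell$ with $b_\ell=b$, and ends at $\ell=b$. For $\ell<b$, the vector $e^{(b)}_\ell$ is exchanged in Tx-round $b-\ell$. Hence $u_v$ is first needed when $b_v-v=t_v$ rounds remain. Summing the chains that pass through level $\ell$ gives (10).

*Decoding:* The receivers run one *Rx-chain* for each left endpoint $a$:
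$$
f^{(a)}_a=y_a,\qquad f^{(a)}_\ell=y_\ell+Af^{(a)}_{\ell-1}.
$$
It ends at the largest node with left endpoint $a$. After $w-a_w=r_w$ rounds, the receivers hold
$$
\hat u_w:=f^{(a_w)}_w=\sum_{\ell=a_w}^{w}A^{w-\ell}y_\ell.
$$

*Analysis:* By (8) and (10), for $\ell<L$,
$$
y_\ell=u_\ell-\sum_{v:\ b_v=\ell-1}A^{\ell-v}u_v.
$$
Therefore
$$
\hat u_w=\sum_{v\le w}\Big(\mathbf 1\{v\ge a_w\}-\mathbf 1\{a_w-1\le b_v\le w-1\}\Big)A^{w-v}u_v. \tag{11}
$$
There are three cases.

- If $v=w$, the coefficient is $1$.
- If $a_w\le v<w$, then $v$ lies in the left subtree of $w$. So $v\le b_v\le w-1$, and the indicators cancel.
- If $v<a_w$, the first indicator is zero. The node $a_w-1$ is an ancestor of $w$. If $b_v\ge a_w-1$, the subtree of $v$ contains this ancestor and hence contains $w$, so $b_v\ge w$. The second indicator is therefore zero too.

Thus $\hat u_w=u_w$, and Lemma 1 completes the proof. ∎

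## VI. Proof of Theorem 2

### A. A genie bound

For sets of users $\mathcal R$ and $\mathcal T$, let $H_{\mathcal R,\mathcal T}$ be the submatrix with rows $\mathcal R$ and columns $\mathcal T$.

**Lemma 2.** Consider a sequence of codes with vanishing error probability. Let $\mathcal O$ be a set of messages and $G$ a collection of packets. Suppose that the inputs of all transmitters outside $\mathcal T$ can be computed from $(M_{\mathcal O},Y^n_{\mathcal R},G)$ with vanishing error probability. Then the total rate $R$ of the messages outside $\mathcal O$ satisfies
$$
nR\le\big(|\mathcal R|+\dim\ker H_{\mathcal R,\mathcal T}\big)\frac n2\log(1+P)+\mathsf H(G)+n\kappa_H+o(n). \tag{12}
$$
Here $\mathsf H$ denotes entropy, and $\kappa_H$ depends only on $H$.

*Proof:* By adding at most $\dim\ker H_{\mathcal R,\mathcal T}$ receivers, enlarge $\mathcal R$ to a set $\mathcal A$ whose rows, restricted to $\mathcal T$, span all such restricted rows. Let $\mathcal B$ be the complement of $\mathcal A$. Then $H_{\mathcal B,\mathcal T}=\Lambda H_{\mathcal A,\mathcal T}$ for some matrix $\Lambda$. With $\tilde Z=Z_{\mathcal B}-\Lambda Z_{\mathcal A}$, we have
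$$
Y_{\mathcal B}=\Lambda\big(Y_{\mathcal A}-H_{\mathcal A,\mathcal T^c}X_{\mathcal T^c}\big)+H_{\mathcal B,\mathcal T^c}X_{\mathcal T^c}+\tilde Z.
$$
All outputs, and hence all messages, can thus be recovered from $(M_{\mathcal O},Y_{\mathcal A}^n,G,\tilde Z^n)$ with vanishing error probability. Since $\tilde Z^n$ is independent of the messages, Fano's inequality gives
$$
\begin{aligned}
nR&\le I(M_{\mathcal O^c};Y_{\mathcal A}^n,G\mid M_{\mathcal O},\tilde Z^n)+o(n)\\
&\le \mathsf H(G)+h(Y_{\mathcal A}^n)-h(Z_{\mathcal A}^n\mid\tilde Z^n)+o(n).
\end{aligned}
$$
The vector $(Z_{\mathcal A},\tilde Z)$ is a nondegenerate Gaussian, so the last entropy is $n$ times a finite constant. The power constraint gives $h(Y_{\mathcal A}^n)\le|\mathcal A|\frac n2\log(1+P)+O(n)$. ∎

### B. Layered networks

For $s=0$, (3) is an identity. Fix $s\ge1$, and label the layers periodically by
$$
s,\ s-1,\ \dots,\ 1,\ 0,\ 0,\ 1,\ \dots,\ s-1,\ s, \tag{13}
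$$
using a uniformly random offset among the $2s+2$ possibilities. The label $z_k$ of each user is uniform on $\{0,\dots,s\}$. Labels of neighbours differ by at most one. Put
$$
\mathcal T=\{k:z_k\ne0\},\qquad\mathcal R=\{k:z_k\ne s\}.
$$

Suppose that a vector $x$ vanishes outside $\mathcal T$ and that $Hx$ vanishes on $\mathcal R$. In a complete period (13), $x$ is zero on the two central layers. The equations of a layer labelled $i<s$ then force $x$ to vanish on the adjacent layer labelled $i+1$, because the connecting block is invertible. By induction, $x$ vanishes on the whole period. Only the incomplete periods at the two ends remain, so
$$
\dim\ker H_{\mathcal R,\mathcal T}\le(4s+2)K/W.
$$
Moreover, $\mathbb E|\mathcal R|=Ks/(s+1)$.

Suppose that for each offset we have chosen $\mathcal O$ and $G$ as in Lemma 2. Average (12) over the offset and divide by $K\frac n2\log P$. Let $n$, $P$ and $W$ tend to infinity in this order, along subsequences if necessary. This gives
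$$
\mathbb E\,\mathsf S(\mathcal O)+\mathbb E\,\mathsf g\ \ge\ \frac1{s+1}-\epsilon, \tag{14}
$$
where $\mathsf S(\mathcal O)$ is the per-user gain of the messages in $\mathcal O$, and $\mathsf g$ is the normalized entropy of $G$.

Now take $G$ empty. Let $\mathcal O$ contain the class-$(t,r)$ message of user $k$ exactly when
$$
z_k\le t\quad\text{and}\quad s-z_k\le r. \tag{15}
$$
An input labelled $0$ depends only on messages with $z_k\le t$. Each such message either lies in $\mathcal O$, or has $r<s-z_k$ and can be decoded from $Y_{\mathcal R}^n$. So Lemma 2 applies. Event (15) has probability $\omega_s(t,r)/(s+1)$, and (14) becomes (3).

### C. Tree-like networks

We reduce this case to the previous one by graph coverings, a device from distributed computing [13].

Take a member of the sequence with girth larger than $4D+3$, and pass to its bipartite double cover. This cover is regular of degree at least two, so König's theorem gives two disjoint perfect matchings. Orient the cycles of their union. Put $\sigma(k,j)=1$ on forward edges, $\sigma(k,j)=-1$ on backward edges, and $\sigma(k,j)=0$ on all other edges.

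Form a further cover with users $(k,i)$, $i\in\mathbb Z_W$, in which $(k,i)$ is adjacent to $(j,i+\sigma(k,j))$ for each neighbour $j$ of $k$. Every user copies the gains and coding functions of its image in the original network. All messages and noises are independent.

Each packet and decision depends only on the ball of radius $2D+1$ around its user. By the girth assumption, the covering map is an isomorphism on these balls. Individual error probabilities and packet entropies are therefore unchanged. The cover is finite and its fibres have equal size, so it achieves the same profile.

The sets of users with fixed $i$ are cyclically arranged layers. Consecutive layers are joined by a perfect matching, so the connecting blocks are invertible and $\nu=1$. Choose $W$ divisible by each of the finitely many periods $2s+2$ in use. Section VI-B then applies with no incomplete periods, and gives (14) and (3). ∎

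### D. The soft-handoff network

To prove Remark 1, label the users with period $2s$ by $0,1,\dots,s,s-1,\dots,1$, again with a random offset. Define $\mathcal T$, $\mathcal R$ and $\mathcal O$ as before.

Start at a user labelled $0$. The equations $x_k+\alpha x_{k-1}=0$, $k\in\mathcal R$, propagate zeros to the right up to label $s-1$, and to the left up to label $s$. The kernel therefore has dimension $O(s)$. Also, $\mathbb E|\mathcal R|=K(1-1/(2s))$.

A message with $t=0$ or $r=0$ lies in $\mathcal O$ with probability $\mathbf 1\{t+r\ge s\}/(2s)$. By Lemma 2, the messages of delay at least $s$ thus have gain at least $1-2s\epsilon$. Hence
$$
\bar d\ge\sum_{s\ge1}(1-2s\epsilon)^+\ge\frac1{4\epsilon}-1.
$$
∎

## VII. Proofs of Theorems 3 and 4

### A. Direct part of Theorem 3

Let $L=\lfloor1/\epsilon\rfloor$, $\theta_1=1-L\epsilon$ and $\theta_0=\epsilon-\theta_1$. Both weights are nonnegative, and $\theta_0L+\theta_1(L+1)=1$.

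Use an optimal tree with $L-1$ nodes for a fraction $\theta_0L$ of the block, and one with $L$ nodes for the rest. The empty tree means silence. By Theorem 1, the loss is $\theta_0+\theta_1=\epsilon$ and the cost is
$$
\theta_0\phi(L)+\theta_1\phi(L+1)=\epsilon\,\phi(1/\epsilon).
$$

### B. Converse of Theorem 3

We first show that $\phi$ is convex, by an exchange argument familiar from minimization recurrences [14]. Since $\phi(0)=\phi(1)=\phi(2)=0\le\phi(3)$, it is convex on $\{0,\dots,3\}$.

Assume convexity on $\{0,\dots,L\}$, with $L\ge3$. Let $(i,j)$ and $(i',j')$ attain (4) for $L+1$ and $L-1$, respectively. Then $i>i'$ or $j>j'$. We treat the first case; the second is the same with $c_2$ in place of $c_1$.

Both $(i-1,j)$ and $(i'+1,j')$ are admissible splits of $L$. The function $\psi(x)=\phi(x)+c_1(x-1)$ is convex on $\{1,\dots,L\}$, so
$$
\psi(i-1)+\psi(i'+1)\le\psi(i)+\psi(i').
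$$
Also, $2c_3(L-2)\le c_3(L-1)+c_3(L-3)$. Adding the costs of the two splits gives $2\phi(L)\le\phi(L+1)+\phi(L-1)$, which completes the induction.

It follows that, for real $x\ge0$,
$$
\phi(x)=\sum_{s\ge0}\eta_s(x-s-1)^+,\qquad \eta_s:=\phi(s+2)-2\phi(s+1)+\phi(s)\ge0.
$$
Counting the integers between $\max\{0,s-r\}$ and $\min\{s,t\}$ gives
$$
\omega_s(t,r)=(t+r+1-s)^+-(t-s)^+-(r-s)^+.
$$
Together with (4), these identities yield
$$
\sum_s\eta_s\,\omega_s(t,r)=\phi(t+r+2)-\phi(t+1)-\phi(r+1)\le c(t,r).
$$
The left side of (3) is nonnegative, so its right side may be replaced by its positive part. Multiplying by $\eta_s$ and summing gives the converse:
$$
\sum_{t,r}c(t,r)\,\mathsf S(t,r)\ge\sum_s\eta_s\big(1-(s+1)\epsilon\big)^+=\epsilon\,\phi(1/\epsilon).
$$

If $c(t,r)=c_3(t+r)$, convexity of $\phi$ makes the balanced split optimal in (4). Balanced trees are therefore optimal for all such costs at once.

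For $c(t,r)=t+r$, we get $\phi(2L)=2\phi(L)+2L-2$, and thus $\phi(2^m)=(m-2)2^m+2$. The minimum mean delay is $\phi(x)/(x-1)$ at $x=1/\epsilon$. This gives the stated value at $x=2^m$. The ratio is nondecreasing by convexity, so it equals $\log_2x+O(1)$ for all $x>1$. ∎

### C. Proof of Theorem 4

Let $F(d)$ be the total gain of the messages with delay at most $d$. A bit may always be carried in a class with a smaller delay. It therefore suffices, in the direct parts, to attain the largest permitted cumulative gains.

(a) If $t=0$ or $r=0$, then $\omega_{d+1}(t,r)=\mathbf 1\{t+r>d\}$. So (3) gives
$$
1-\epsilon-F(d)\ge1-(d+2)\epsilon,
$$
which is (6).

Conversely, a nonzero tuple satisfying (6) has $0<\epsilon<1$. The tree with only left children has classes $(0,0),\dots,(0,L-2)$. Its mirror image has classes $(0,0),\dots,(L-2,0)$. Time-sharing trees of either kind with the weights of Section VII-A gives
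$$
F(d)=\min\{(d+1)\epsilon,\ 1-\epsilon\}
$$
for all $d$ simultaneously. This proves achievability. The mean delay of this profile lies between $(L-2)/2$ and $(L-1)/2$, where $L=\lfloor1/\epsilon\rfloor$.

(b) We have $\omega_{d+1}(t,r)=0$ for $t+r\le d$, and $\omega_{d+1}(t,r)\le d+2$ always. Hence (3) gives
$$
(d+2)\big(1-\epsilon-F(d)\big)\ge1-(d+2)\epsilon,
$$
that is, $F(d)\le(d+1)/(d+2)$.

For the direct part, let $T_1$ be any tree with $d_1+1$ nodes. Obtain $T_{i+1}$ by attaching $(d_{i+1}+2)/(d_i+2)$ copies of $T_i$ at the vacant child positions of a binary tree with one node fewer than the number of copies. Then $T_i$ has $d_i+1$ nodes, each of delay at most $d_i$. With $L=d_m+2$, the tree $T_m$ contains $L/(d_i+2)$ disjoint copies of $T_i$. By Theorem 1, it attains all bounds in (7). ∎

## VIII. Proof of Theorem 5

### A. Direct part

Let $\beta=\lceil\epsilon^{-1/m}\rceil$ and $L=\beta^m$. Let $T_0$ be the empty tree. Build $T_i$ from $\beta$ copies of $T_{i-1}$, placed side by side and separated by $\beta-1$ new nodes.

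- For odd $i$, the rightmost new node is the root, and each other new node is the left child of the next one.
- For even $i$, the arrangement of the new nodes is mirrored.

The copies fill the vacant child positions. Thus $T_i$ has $\beta^i-1$ nodes, and $T_m$ contains $L/\beta^i$ copies of $T_i$. We apply the scheme of Section V-B to $T_m$ and count its packets.

For odd $i$, the new nodes in a copy of $T_i$ all have the left endpoint of that copy, so they share one Rx-chain. The Tx-chain needed by such a node only crosses the copy of $T_{i-1}$ on its right. For even $i$, the two sides are exchanged.

Every Rx-chain can therefore be charged to a copy of some $T_i$ with $i$ odd, and every Tx-chain to a copy with $i$ even. Each copy is charged at most one chain, of at most $\beta^i-1$ packets. A directed link thus carries at most
$$
\sum_{i=1}^m\frac L{\beta^i}(\beta^i-1)<mL
$$
packets. By Lemma 1, prelog $m\le\mu$ suffices.

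There are $(\beta-1)L/\beta^i$ nodes introduced at stage $i$, each of delay at most $\beta^i-2$. Their delays sum to at most $(\beta-1)(L-1)$. Hence
$$
\bar d\le m(\beta-1)\le m\,\epsilon^{-1/m}.
$$
The loss is $1/L\le\epsilon$. Scaling down all rates makes it exactly $\epsilon$ without changing $\bar d$.

### B. Converse

We show that conferencing must carry substantial traffic on each of many time scales.

Fix integers $0\le q<q'$ and use the labels (13) with $s=2q+1$. Call a user *low* if its label is at most $q$, and *high* otherwise. Let $\mathcal O$ consist of all messages with delay larger than $q'$. Then
$$
\mathsf S(\mathcal O)\le\frac{\bar d}{q'+1}.
$$
Let $G$ consist of all packets sent from a high user to a low user in the Tx-rounds and Rx-rounds numbered $q+1,\dots,q'$. Any packet from high to low goes from label $q+1$ to label $q$.

We verify the hypothesis of Lemma 2 in two steps.

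1. An Rx-packet sent from label $q+1$ in a round numbered at most $q$ depends only on outputs with labels at most $2q$. It is therefore a function of $Y_{\mathcal R}^n$. Together with $G$, this gives all packets entering the low receivers through round $q'$. We can simulate these receivers and decode their messages outside $\mathcal O$. All messages of low users are then known.

2. Tx-packets in rounds numbered above $q'$ depend only on $M_{\mathcal O}$. Those entering the low set in rounds $q+1,\dots,q'$ are in $G$. A packet entering in a round numbered at most $q$ can travel at most $q-1$ further hops, so it cannot affect an input labelled $0$. These inputs can therefore be computed.

Each directed link between consecutive layers goes from high to low with probability $1/(2s+2)$. Let $\lambda(q,q')$ be the total prelog on all such links in rounds $q+1,\dots,q'$ of both sides, divided by $2K$. Then $\mathbb E\,\mathsf g\le\lambda(q,q')/(s+1)$, and (14) gives
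$$
\lambda(q,q')\ge1-2(q+1)\Big(\epsilon+\frac{\bar d}{q'+1}\Big). \tag{16}
$$

There are at most $2\nu K$ directed links between layers. Over disjoint windows of rounds, the values of $\lambda$ therefore sum to at most $\nu\mu$.

Put $J=\lfloor\nu\mu\rfloor+1$. For an integer $\beta\ge2$, apply (16) with $q+1=\beta^i$ and $q'+1=\beta^{i+1}$ for $i=0,\dots,J-1$. Summing gives
$$
\nu\mu\ge J-2J\Big(\epsilon\beta^{J-1}+\frac{\bar d}\beta\Big).
$$
With $\gamma=(J-\nu\mu)/(4J)>0$, this reads $\epsilon\beta^{J-1}+\bar d/\beta\ge2\gamma$. Choose $\beta=\lfloor(\gamma/\epsilon)^{1/(J-1)}\rfloor$, which is at least $2$ for small $\epsilon$. Then
$$
\bar d\ge\gamma\beta=\Omega\big(\epsilon^{-1/\lfloor\nu\mu\rfloor}\big).
$$
∎

## IX. Proof of Theorem 6

### A. Direct part

Use the level network (8), whose *slots* are the pairs $(k,\ell)$ with $1\le\ell<L$. Draw $\theta$ uniformly from $(0,1)$. Put $\theta_\ell=\theta$ for even $\ell$ and $\theta_\ell=1-\theta$ for odd $\ell$.

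Call $(k,\ell)$ *fast* if $\mathsf S_k^{(F)}>\theta_\ell$, and *active* if $\mathsf S_k>\theta_\ell$. Fast slots carry fast symbols, and the other active slots carry slow symbols. Only finitely many patterns occur, and we time-share them. Since $\theta_{\ell-1}+\theta_\ell=1$, two gains with sum at most $1$ cannot exceed their thresholds on consecutive levels.

*Receivers only:* Active slots send their symbols, and the other slots send zero. If $(j,\ell)$ is fast, every interfering slot $(k,\ell-1)$ is inactive. Fast symbols thus arrive without interference. The receivers obtain the rest from $x_\ell=y_\ell+Ax_{\ell-1}$.

*Transmitters only:* An active slot $(j,\ell)$ sends its symbol plus $(Ax_{\ell-1})_j$, and the other slots send zero. Every symbol then arrives without interference. If $(k,\ell-1)$ is fast, every slot with which it interferes is inactive. No packet therefore needs to depend on a fast symbol.

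*Both sides:* Every slot that is not fast sends a slow symbol. Fast slots precancel their interference, which comes only from slow slots. The receivers read the fast symbols directly and recover all $x_\ell$ by the recursion above. As $L\to\infty$, the total slow gain approaches $K-\sum_k\mathsf S_k^{(F)}$. The network is connected, so this total can be divided arbitrarily among the users by routing slow bits over the conferencing links.

In each case we obtain at least $(L-1)/L$ times the desired gains. Apply Lemma 1 and let $L\to\infty$.

### B. Converse

Let $h_{jk}\ne0$, allowing $j=k$. Take $\mathcal T=\{k\}$, $\mathcal R=\{j\}$ and $G$ empty. Let $\mathcal O$ contain every message except those of user $k$ with $t=0$ and those of user $j$ with $r=0$.

The first kind affects no input outside $\mathcal T$, and the second kind can be decoded from $Y_j^n$. Lemma 2 thus bounds the total gain of these messages by $1$. This gives every constraint in the table except $\sum_k\mathsf S_k\le K$. That constraint follows from Lemma 2 with $\mathcal R$ equal to all users and with $\mathcal T$, $\mathcal O$ and $G$ empty. ∎

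## X. Conclusion

For generic gains and unconstrained conferencing rates, two-sided conferencing brings every interference network within $\epsilon$ of full multiplexing gain at logarithmic mean delay. On layered and tree-like networks this is optimal, while one-sided conferencing needs mean delay of order $1/\epsilon$. When $\nu=1$, a finite prelog $\mu\ge1$ gives the delay exponent $1/\lfloor\mu\rfloor$.

These are high-SNR results, and the schemes require exact channel knowledge. Two questions remain open: the complete two-sided region for deadlines that violate the divisibility condition, and the exact exponent of the hexagonal network at finite $\mu$. Theorem 5 places that exponent between $1/\lfloor2\mu\rfloor$ and $1/\lfloor\mu\rfloor$.
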